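# Braess's Paradox Is as Severe as the Price of Anarchy: Exact Hardness of Network Design for Every Set of Latency Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study networks with one source and one sink that carry nonatomic selfish traffic. The *network design problem* asks for the subnetwork whose equilibrium latency is smallest. Roughgarden determined the approximability of this problem exactly for linear and for unrestricted latency functions, and up to a constant factor for polynomials. He asked for a single reduction that determines it for every set of latency functions.

We give such a reduction. Let $\mathcal L$ be any non-empty set of continuous, non-negative, non-decreasing functions, and let $\rho(\mathcal L)$ be its price of anarchy. Keeping every edge is a $\rho(\mathcal L)$-approximation. We prove that in directed networks it is NP-hard to approximate the optimal latency within any smaller constant factor. If the ratios $\ell(b)/\ell(a)$ are unbounded over $\ell\in\mathcal L$ and $0<a<b$, as they are for linear functions and polynomials, the same threshold holds in acyclic and in undirected networks. The results extend to edge taxes, and to comparisons with an optimal subnetwork that must carry extra traffic.

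The construction also shows that, for every such set $\mathcal L$, the supremum of the factors by which edge removal can reduce the equilibrium latency is exactly $\rho(\mathcal L)$, even in planar networks.

# 1 Introduction

### Selfish Routing and Braess's Paradox

In Wardrop's model of traffic [4, 23], a continuum of users travels from a source to a sink. The latency of each edge depends on its load, and at equilibrium every user takes a fastest path. The *price of anarchy* $\rho(\mathcal L)$ of a set $\mathcal L$ of latency functions is the worst ratio between the equilibrium latency and the least average latency of any routing. It equals $4/3$ for linear functions [22], and it is well understood for many other sets [5, 9, 20].

Braess [6] found that deleting an edge can lower the equilibrium latency. The *Braess ratio* of an instance is the largest factor that can be gained by deleting edges. It is at most $\rho(\mathcal L)$, since an equilibrium of a subnetwork is one possible routing in the whole network. This bound seems generous. An optimal routing may delay some users to help others, whereas an equilibrium must treat all users alike. In fact, the standard worst cases for the price of anarchy consist of parallel links, where deleting edges never helps.

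### Network Design

Roughgarden [21] studied the problem of finding the best subnetwork. He analyzed the *trivial algorithm*, which deletes nothing, and proved the following under the assumption $P\ne NP$.

- For linear latency functions, its ratio $4/3$ is optimal.
- For unrestricted latency functions on $n$ vertices, its ratio $\lfloor n/2\rfloor$ is optimal.
- For polynomials of degree $p$ with non-negative coefficients, its ratio $\Theta(p/\ln p)$ is optimal up to a constant factor.
- For functions with $x\ell(x)\le\gamma\int_0^x\ell$, its ratio $\gamma$ is optimal up to a constant factor.

The lower bounds use constructions tailored to each case. Open Question 4 of [21], with the discussion following it, asks for a generic reduction that gives a tight bound for any prescribed set of latency functions.

Later work has treated multicommodity networks [18], unsplittable traffic [3], and bottleneck costs [14]. Fotakis, Kaporis, and Spirakis [15] gave algorithms for special cases with linear latencies. Cole, Dodis, and Roughgarden [8] studied taxes in place of deletions, and proved that the threshold for linear latencies is again $4/3$. To our knowledge, the bounds of [21] for the original problem have not been improved. In particular, the threshold for quadratic latencies was unknown.

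### Our Results: Network Design

Throughout, $\mathcal L$ is a fixed non-empty set of continuous, non-negative, non-decreasing functions. It need not be closed under any operation, and it need not contain constants or the zero function.

- **Every set of latency functions** (Theorem 4.4). In directed networks, it is NP-hard to approximate the optimal latency within any constant factor below $\rho(\mathcal L)$. This matches the trivial algorithm and supplies the reduction requested in [21].
- **Acyclic and undirected networks** (Theorem 5.4). The same threshold holds in both classes if the ratios $\ell(b)/\ell(a)$, for $\ell\in\mathcal L$ and $0<a<b$, are unbounded. We believe this is new even for linear latencies. The $4/3$ bound of [21] rests on the two disjoint paths problem, which is solvable in polynomial time in both classes.
- **Extra traffic** (Theorems 4.4 and 5.4). Under the same hypotheses, the trivial algorithm remains optimal when its competitor must carry $\sigma>1$ times as much traffic. For unrestricted latency functions, the exact threshold is $\sigma/(\sigma-1)$.
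- **Taxes** (Corollary 6.3). Under the same hypotheses, $\rho(\mathcal L)$ is also the threshold for choosing taxes that minimize latency plus tax at equilibrium.

The table lists some special cases.

| Latency functions | Hardness factor from [21] | Exact threshold |
|---|---|---|
| degree $2$ | $4/3$ | $\approx 1.626$ |
| degree $4$ | $4/3$ | $\approx 2.151$ |
| large degree $p$ | about $p/(96\ln p)$ | $(1-p(p+1)^{-(p+1)/p})^{-1}\sim p/\ln p$ |
| $x\ell(x)\le\gamma\int_0^x\ell$ | $\Omega(\gamma)$ | $\gamma$ |

Our theorems concern ratios that do not depend on the size of the network. They complement the bound $\lfloor n/2\rfloor$, which is already exact and which we do not rederive.

### Our Results: Braess's Paradox

For every $\mathcal L$, the supremum of the Braess ratio is exactly $\rho(\mathcal L)$, even in planar networks (Theorem 3.5). No complexity assumption is involved. In the worst case, therefore, deleting edges gains as much as dictating the route of every user.

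### Techniques and Their Origins

We extract from a bad instance for the price of anarchy a system of $2^k$ parallel links on which the uniform routing is cheap. We then combine the links in pairs along a binary tree. Each combination places two networks in the four outer positions of Braess's graph, with a gadget in the middle. If two streams can pass through the gadget without meeting, the combination averages the latencies of the two networks. If they cannot, it behaves like a series-parallel network.

Several ingredients have precedents.

- Putting a disjoint paths instance in the middle of Braess's graph is due to Roughgarden [21]. Fotakis, Kaporis, Lianeas, and Spirakis [14] applied a reduction of this kind recursively to amplify a gap in bottleneck games.
- Worst cases for the price of anarchy on parallel links or paths appear in [5, 9, 20]. The use of paths to simulate multiples of a latency function is from [20].
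- Cheng and Jiang [7] share a slow link evenly among users by repeating two parallel links in series, in a study of approximate equilibria.
- Lemma 4.2 adapts the standard argument that series-parallel networks are free of the paradox [10, 19].
- The gadget of Section 5 encodes assignments by a chain of two-way choices, as in [12]. It sets a path against a connected subgraph, as in [17].

### Organization

Section 2 contains definitions and basic facts. Section 3 constructs the networks and determines the severity of the paradox. Section 4 proves hardness for directed networks, and Section 5 for acyclic and undirected ones. Section 6 evaluates the thresholds and treats taxes. Section 7 lists open questions.

# 2 Preliminaries

## 2.1 The Model

A *network* $G$ is a finite directed or undirected graph with a source $s$, a sink $t\neq s$, at least one $s$-$t$ path, and a *latency function* $\ell_e:[0,\infty)\to[0,\infty)$ on each edge. Latency functions are continuous and non-decreasing, and paths are simple. The network is *over* $\mathcal L$ if all its latency functions lie in $\mathcal L$. A *subnetwork* is a subgraph that contains an $s$-$t$ path.

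A *flow* $f$ gives each $s$-$t$ path $P$ a weight $f_P\ge0$. Its *value* is $\sum_P f_P$, and its *flow paths* are those of positive weight. The *load* $f_e$ is the total weight of the paths that contain $e$, in either direction if $e$ is undirected. Path latencies and the cost of $f$ are

$$\ell_P(f)=\sum_{e\in P}\ell_e(f_e),\qquad C(f)=\sum_P f_P\ell_P(f)=\sum_e f_e\ell_e(f_e).$$

The *support* of $f$ is the directed graph that has an arc $(u,v)$ for each edge traversed from $u$ to $v$ by some flow path. We call $f$ *acyclic* if its support has no directed cycle. In particular, an acyclic flow uses no edge in both directions. A *support path* is a directed $s$-$t$ path in the support. It may combine pieces of several flow paths.

## 2.2 Properties of Nash Flows

A flow is a *Nash flow* if every flow path has minimum latency among all $s$-$t$ paths.

**Proposition 2.1 ([4])** *The Nash flows of value $r$ are the minimizers of $\sum_e\int_0^{f_e}\ell_e$ among flows of value $r$. They exist, and they all induce the same edge latencies.*

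Let $L(G,r)$ be the latency of a shortest $s$-$t$ path under a Nash flow of value $r\ge0$. Such a flow has cost $rL(G,r)$.

The next facts are standard; see [16] for (b) and [10] for (d). We include proofs that also cover undirected networks.

**Proposition 2.2**

*(a) There is an acyclic Nash flow of every value $r$. Every support path of a Nash flow of value $r$ has latency $L(G,r)$.*

*(b) $L(G,r)$ is non-decreasing in $r$.*

*(c) If $G$ is the series composition of $G_1$ and $G_2$, then $L(G,r)=L(G_1,r)+L(G_2,r)$. If it is their parallel composition, then $L(G,r_1+r_2)\le\max_i L(G_i,r_i)$.*

*(d) If $G$ is series-parallel and $f$ is any flow of value $r$, then $L(G,r)\le\max_P\ell_P(f)$, where $P$ ranges over all $s$-$t$ paths.*

*Proof:* (a) Take a Nash flow that minimizes $\sum_e f_e$. If its support had a cycle, we could cancel flow around it and decompose the remainder into paths, discarding further cycles. No load would rise and some load would fall. By Proposition 2.1 the result would still be a Nash flow, a contradiction.

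For any Nash flow $f$, let $d(v)$ be the distance from $s$ to $v$ under the lengths $\ell_e(f_e)$. Flow paths are shortest paths, so

$$d(v)=d(u)+\ell_e(f_e)\quad\text{for every arc } e=(u,v)\text{ of the support.}\tag{1}$$

Summing (1) along a support path gives $d(t)=L(G,r)$.

(b) Let $f,f'$ be Nash flows with values $r<r'$ and latencies $L,L'$. We have $\sum_e\ell_e(f_e)f'_e\ge r'L$ and $\sum_e\ell_e(f'_e)f_e\ge rL'$. Hence

$$0\le\sum_e\big(\ell_e(f'_e)-\ell_e(f_e)\big)(f'_e-f_e)\le(r'-r)(L'-L).$$

(c) A Nash flow of $G$ induces a Nash flow in each part, since otherwise a segment of some flow path could be shortened. This proves the first claim. In a parallel composition, some $G_i$ receives at most $r_i$ units, and the second claim follows from (b).

(d) Use induction and (c). ■

## 2.3 The Trivial Algorithm

**Definition 2.3** For $\sigma\ge1$, let $\rho_\sigma(\mathcal L)$ be the least $\rho\ge1$ such that

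$$L(G,r)\le\rho\cdot\frac{C(f^*)}{\sigma r}$$

for every network $G$ over $\mathcal L$, every $r>0$, and every flow $f^*$ in $G$ of value $\sigma r$. If there is no such $\rho$, put $\rho_\sigma(\mathcal L)=\infty$. The *price of anarchy* is $\rho(\mathcal L)=\rho_1(\mathcal L)$.

The definition allows both directed and undirected networks. Theorem 3.5 will show that either kind alone gives the same number.

A *$(c,\sigma)$-approximation algorithm* takes $(G,r)$ and returns, in polynomial time, a subnetwork $H'$ with $L(H',r)\le c\,L(H,\sigma r)$ for all subnetworks $H$. The usual notion is the case $\sigma=1$. Taking $f^*$ to be a Nash flow of $H$ gives the following bound, which for $\sigma=1$ is observed in [21].

**Proposition 2.4** *If $\rho_\sigma(\mathcal L)$ is finite, the trivial algorithm is a $(\rho_\sigma(\mathcal L),\sigma)$-approximation algorithm for networks over $\mathcal L$.*

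**Remark 2.5** Each of our reductions uses a fixed finite subset of $\mathcal L$ and creates a gap in the optimal value, so the encoding of the functions plays no role in it. To rule out algorithms that return a solution without its value, we follow [21] in assuming that equilibrium latencies can be computed in polynomial time. Computing them to within each fixed relative error is enough.

Our lower bounds on $L(H,r)$ will come from the following property.

**Definition 2.6** For $x\ge0$, a network is *$(x,\lambda)$-slow* if every acyclic flow of value greater than $x$ has a support path of latency at least $\lambda$.

By Proposition 2.2(a), every subnetwork $H$ of an $(x,\lambda)$-slow network has $L(H,r)\ge\lambda$ for all $r>x$.

## 2.4 Rescaling Latency Functions

Let $\mathcal L^*$ consist of the functions $x\mapsto\alpha\ell(\beta x)$, where $\ell\in\mathcal L$ and $\alpha,\beta$ are positive rationals. We will build networks over $\mathcal L^*$ and then convert them to networks over $\mathcal L$.

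Suppose that $G$ has latency functions $\ell_e(x)=\alpha_e\hat\ell_e(\beta_ex)$ with $\hat\ell_e\in\mathcal L$. A positive integer $T$ is *admissible* if, for every $e$, the numbers $T\alpha_e$ and $T/\beta_e$ are integers and $T\alpha_e\ge2$. Form $G^T$ by replacing each edge $e$ with $T/\beta_e$ internally disjoint paths, called *strands*. Each strand has $T\alpha_e$ edges with latency function $\hat\ell_e$.

Then $G^T$ is a network over $\mathcal L$ without parallel edges. It is acyclic if $G$ is acyclic, and planar if $G$ is planar.

**Lemma 2.7** *Let $T$ be admissible for $G$.*

*(a) Multiplying a flow of $G$ by $T$ and spreading it evenly over the strands multiplies all path latencies by $T$. In particular, $L(H^T,Tr)=T\,L(H,r)$ for every subnetwork $H$.*

*(b) If $G$ is $(x,\lambda)$-slow, then $G^T$ is $(Tx,T\lambda)$-slow.*

*Proof:* An $s$-$t$ path of $G^T$ is an $s$-$t$ path of $G$ with one strand chosen for each edge. A strand of $e$ with load $\beta_ey$ has latency $T\ell_e(y)$. This proves (a), since it also shows that spreading a Nash flow gives a Nash flow.

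For (b), let $f$ be an acyclic flow in $G^T$ of value greater than $Tx$. Project it to $G$ and divide by $T$, obtaining a flow $f'$. A cycle in the support of $f'$ would lift to the support of $f$, so $f'$ is acyclic. Thus $f'$ has a support path $P$ of latency at least $\lambda$.

For $e\in P$, the strands of $e$ carry $Tf'_e$ units in total, all in the direction of $P$. One of them carries at least $\beta_ef'_e>0$. These strands form a support path of $f$ with latency at least $T\lambda$. ■

# 3 The Severity of Braess's Paradox

In Sections 3–5 we fix $\mathcal L$ and constants $\sigma\ge1$, $1\le c<\rho_\sigma(\mathcal L)$, and $\epsilon>0$. The constructions are described with directed edges. Their undirected versions are obtained by ignoring directions, and the lemmas hold for both versions.

## 3.1 Reduction to Parallel Links

We first find parallel links that have latency about $1$ under one division of a unit of traffic, but average latency below $1/c$ when $\sigma$ units are divided equally.

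**Lemma 3.1** *There are a power of two $N\ge2$, functions $\psi_1,\dots,\psi_N\in\mathcal L^*$, and positive numbers $x_1,\dots,x_N$ with sum $1$, such that*

$$1<\psi_i(x_i)<1+\epsilon\quad\text{for all } i,\qquad\text{and}\qquad\sum_{i=1}^N\psi_i(\sigma/N)<\frac Nc .$$

*Proof:* Since $c<\rho_\sigma(\mathcal L)$, there are a network $G$ over $\mathcal L$, a rate $r>0$, and a flow $f^*$ of value $\sigma r$ with $C(f^*)<\sigma rL/c$, where $L=L(G,r)$. In particular, $L>0$. Let $f$ be a Nash flow of value $r$, with distances $d$ as in (1).

For $\theta\in[0,L)$, let $E_\theta$ be the set of edges that can be traversed from some $u$ to some $v$ with $d(u)\le\theta<d(v)$. Such an edge has $\ell_e(f_e)\ge d(v)-d(u)>0$. Moreover, an edge $e$ belongs to $E_\theta$ only for $\theta$ in an interval of length at most $\ell_e(f_e)$. Therefore

$$\int_0^L\sum_{e\in E_\theta}\frac{f^*_e\,\ell_e(f^*_e)}{\ell_e(f_e)}\,d\theta\le C(f^*)<\frac{\sigma rL}{c}.$$

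Choose $\theta$ at which the integrand is less than $\sigma r/c$, and let $F=E_\theta$.

Every $s$-$t$ path contains an edge of $F$. By (1), $d$ is non-decreasing along each flow path of $f$, so each of these paths contains exactly one. Hence $\sum_{e\in F}f_e=r$ and $\sum_{e\in F}f^*_e\ge\sigma r$. Put $z_e=f_e$, and choose a probability vector $(p_e)_{e\in F}$ with $\sigma rp_e\le f^*_e$. Then

$$\sum_{e\in F}p_e\,\frac{\ell_e(\sigma Zp_e)}{\ell_e(z_e)}<\frac1c,\qquad\text{where } Z=\sum_{e\in F}z_e.\tag{2}$$

The denominators are positive, so the left side is continuous in $(z,p)$ near this point. We may therefore perturb $(z,p)$, preserving (2), so that each $z_e$ is a positive rational and $p_e=n_e/N$. Here $N\ge2$ is a power of two, and the $n_e$ are positive integers with sum $N$.

Choose rationals $\alpha_e$ slightly larger than $1/\ell_e(z_e)$, so that

$$1<\alpha_e\ell_e(z_e)<1+\epsilon\qquad\text{and}\qquad\sum_{e\in F}p_e\alpha_e\ell_e(\sigma Zp_e)<\frac1c .$$

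Assign $n_e$ of the $N$ indices to each $e\in F$. For an index $i$ assigned to $e$, define

$$\psi_i(x)=\alpha_e\ell_e(Zn_ex),\qquad x_i=\frac{z_e}{Zn_e}.$$

The $x_i$ sum to $1$. We also have $\psi_i(x_i)=\alpha_e\ell_e(z_e)$ and $\psi_i(\sigma/N)=\alpha_e\ell_e(\sigma Zp_e)$, which give the required inequalities. ■

Fix these data. By continuity, we can also fix $\eta,\delta>0$ such that

$$1+\eta\le\psi_i(x_i)\le1+\epsilon-\eta\quad\text{for all } i,\tag{3}$$

$$\sum_{i=1}^N\big(\psi_i(\sigma/N)+\eta\big)<N/c,\tag{4}$$

$$x_i>2\delta\quad\text{and}\quad\psi_i(x_i-2\delta)\ge1\quad\text{for all } i.\tag{5}$$

Finally, fix $\omega\in\mathcal L^*$ with $\omega(\sigma)\le\eta/3$. A small enough multiple of any member of $\mathcal L$ will do.

## 3.2 The Nested Braess Graphs

**Definition 3.2** A *switch* is a graph $X$ with latency functions in $\mathcal L^*$ and four distinct vertices $a_1,a_2,b_1,b_2$. It is *open* if it contains two vertex-disjoint networks, $X_1$ from $a_1$ to $b_2$ and $X_2$ from $a_2$ to $b_1$, with $L(X_1,\sigma)\le\eta$ and $L(X_2,\sigma)\le\eta$.

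Given a switch $X$ and networks $D_1,D_2$, the network $D_1\otimes D_2$ has a new source $s$, a new sink $t$, and the following parts:

(A) a copy of $X$;

(B) a *bypass*, made of three new edges $a_2\to a_1\to b_1\to b_2$ with latency function $\omega$;

(C) for $i=1,2$, a *left copy* of $D_i$ from $s$ to $a_i$, and a *right copy* of $D_i$ from $b_i$ to $t$.

Parts (A) and (B) form the *core*. The bypass joins each $a_i$ to each $b_j$, at latency at most $\eta$ when its loads are at most $1$. If $X$ is open, we can instead keep only the two separate routes

$$s\xrightarrow{D_1}a_1\xrightarrow{X_1}b_2\xrightarrow{D_2}t,\qquad\qquad s\xrightarrow{D_2}a_2\xrightarrow{X_2}b_1\xrightarrow{D_1}t.\tag{6}$$

Each copy in (C) meets the rest of the network only at its two terminals, one of which is $s$ or $t$. Consequently, even in the undirected version, every $s$-$t$ path consists of a path through one left copy $D_i$, a path from $a_i$ to $b_j$ in the core, and a path through one right copy $D_j$. We say that it has *type* $(i,j)$. A flow thus induces a flow in each of the four copies. Acyclic flows induce acyclic flows, and Nash flows induce Nash flows.

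Split $\{1,\dots,N\}$ into equal halves repeatedly until only singletons remain. For each set $I$ that arises, put $x_I=\sum_{i\in I}x_i$ and define a network $D_I$:

- If $I=\{i\}$, then $D_I$ is one edge with latency function $\psi_i$.
- If $I$ has halves $I_1,I_2$, then $D_I=D_{I_1}\otimes D_{I_2}$.

The *nested Braess graph* is $B(X)=D_{\{1,\dots,N\}}$. It has $(N^2-1)/3$ cores and $N^2$ other edges.

The equilibrium latency of the whole network hardly depends on the switch.

**Lemma 3.3** *For every switch $X$, we have $N\le L(B(X),1)\le(1+\epsilon)N$.*

*Proof:* We show by induction that

$$|I|+\eta\le L(D_I,x_I)\le(1+\epsilon)|I|-\eta.$$

For singletons this is (3). Otherwise let $\lambda=|I|/2+\eta$ and $\Lambda=(1+\epsilon)|I|/2-\eta$ be the bounds for the two halves. Consider a Nash flow of value $x_I\le1$ in $D_I$, with latency $L$. Let $p$ be the least latency of a path through either left copy, and define $q$ likewise for the right copies. The bypass gives

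$$L\le p+q+\eta.\tag{7}$$

For some $i$, the left copy of $D_{I_i}$ carries at most $x_{I_i}$. Proposition 2.2(b) then gives $p\le\Lambda$. Similarly $q\le\Lambda$, so $L\le2\Lambda+\eta$. This is the upper bound.

For some $i$, the left copy of $D_{I_i}$ carries at least $x_{I_i}>0$. A flow path through this copy shows that $L\ge\lambda+q$. Similarly $L\ge p+\lambda$. Adding these inequalities and using (7), we get $2L\ge2\lambda+L-\eta$. Thus $L\ge2\lambda-\eta$, which is the lower bound. ■

**Lemma 3.4** *If $X$ is open, then $B(X)$ has a subnetwork $H$ with $L(H,\sigma)<N/c$.*

*Proof:* We construct subnetworks $H_I$ of $D_I$ with

$$L\big(H_I,\,|I|\sigma/N\big)\le\sum_{i\in I}\big(\psi_i(\sigma/N)+\eta\big)-\eta.\tag{8}$$

For a singleton, take $H_I=D_I$. Otherwise keep the two routes (6), with each copy of $D_{I_i}$ reduced to $H_{I_i}$. The routes share only $s$ and $t$. Put $y=|I|\sigma/(2N)\le\sigma$. By Proposition 2.2(b,c),

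$$L(H_I,2y)\le L(H_{I_1},y)+\eta+L(H_{I_2},y).$$

This proves (8) by induction, and the lemma follows from (4). ■

## 3.3 A Tight Bound on the Braess Ratio

**Theorem 3.5** *For every $\mathcal L$, every $\sigma\ge1$, and every $1\le c<\rho_\sigma(\mathcal L)$, there are a planar network $G$ over $\mathcal L$, a subnetwork $H$, and a rate $r$ with*

$$L(G,r)>c\,L(H,\sigma r).$$

*The network can be chosen directed and acyclic, or undirected. In particular, the supremum of the Braess ratio over $\mathcal L$ is $\rho(\mathcal L)$.*

*Proof:* Let $X$ consist of the two edges $(a_1,b_2)$ and $(a_2,b_1)$, with latency function $\omega$. This switch is open.

The order $a_2,a_1,b_1,b_2$ is a topological order of the core, so $B(X)$ is acyclic by induction. If the four copies in $D_1\otimes D_2$ are drawn as edges, we obtain the hexagon $s,a_1,b_2,t,b_1,a_2$ with the three non-crossing chords $a_2a_1$, $a_1b_1$, $b_1b_2$. By induction, $B(X)$ has a plane drawing with $s$ and $t$ on the outer face.

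Take $G=B(X)^T$ and $r=T$ for an admissible $T$. Lemmas 2.7(a), 3.3, and 3.4 give the inequality. The last sentence of the theorem follows by combining the case $\sigma=1$ with Proposition 2.4. ■

# 4 Directed Networks

## 4.1 Closed Switches

We now identify switches for which no subnetwork of $B(X)$ is appreciably better than the whole.

**Definition 4.1** A *crossing* of a switch $X$ is a pair of flows in $X$, one from $a_1$ to $b_2$ and one from $a_2$ to $b_1$, such that both have value greater than $\delta$ and no flow path of the first shares a vertex with a flow path of the second. The switch is *closed* if every crossing gives some edge a positive load and a latency of at least $N$.

**Lemma 4.2** *Let $X$ be closed, and let $\lambda\le N/2$. If $D_i$ is $(y_i,\lambda)$-slow for $i=1,2$, then $D_1\otimes D_2$ is $(y_1+y_2+2\delta,\,2\lambda)$-slow.*

*Proof:* Let $f$ be an acyclic flow of value greater than $y_1+y_2+2\delta$, and let $f_{ij}$ be the total weight of its paths of type $(i,j)$. Call a copy of $D_i$ *heavy* if it carries more than $y_i+\delta$. The support of $f$ contains a path of latency at least $\lambda$ through each heavy copy. We are therefore done if the support contains a path in the core from a heavy left copy to a heavy right copy.

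Some left copy is heavy, say that of $D_i$. Some right copy is heavy, say that of $D_j$. There are three cases.

*Case 1: $f_{ij}>0$.* A flow path of type $(i,j)$ joins the two heavy copies.

*Case 2: $f_{ij}=0$ and $i\ne j$.* All flow through the left copy of $D_i$ has type $(i,i)$. Hence $f_{ii}>y_i+\delta$. The right copy of $D_i$ is then heavy too, and Case 1 applies to the pair $(i,i)$.

*Case 3: $f_{ij}=0$ and $i=j$.* All flow through the heavy left copy has type $(i,3-i)$, and all flow through the heavy right copy has type $(3-i,i)$. Hence $f_{12}>\delta$ and $f_{21}>\delta$. Consider the core segments of the flow paths of these two types.

Suppose that two segments of different types share a vertex. Follow the one that starts at $a_i$ up to that vertex, and continue along the one that ends at $b_i$. This is a walk in the acyclic support, so it is a path, and it joins the two heavy copies.

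Suppose instead that segments of different types never meet. Each bypass edge has one end in $\{a_1,b_2\}$ and the other in $\{a_2,b_1\}$, so no segment uses a bypass edge. The segments therefore form a crossing of $X$. Since $X$ is closed, some edge has positive load and latency at least $N\ge2\lambda$ under this crossing, and hence under $f$. Any flow path through that edge is a support path of the required latency. ■

**Corollary 4.3** *If $X$ is closed, then $B(X)$ is $(1-2\delta,N)$-slow.*

*Proof:* We claim that $D_I$ is $(x_I-2\delta,|I|)$-slow. For singletons this follows from (5). Lemma 4.2 gives the inductive step, because

$$(x_{I_1}-2\delta)+(x_{I_2}-2\delta)+2\delta=x_I-2\delta.\qquad■$$

## 4.2 Proof of Hardness

An instance of the problem 2DDP is a directed graph with four distinct vertices $a_1,a_2,b_1,b_2$. It is a "yes" instance if there are vertex-disjoint paths from $a_1$ to $b_2$ and from $a_2$ to $b_1$. This problem is NP-complete [13].

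**Theorem 4.4** *Fix $\mathcal L$ and constants $\sigma\ge1$, $1\le c<\rho_\sigma(\mathcal L)$, and $\epsilon>0$. From an instance of 2DDP one can construct, in polynomial time, a directed network $G$ and positive integers $r,K$ such that*

$$K\le L(G,r)\le(1+\epsilon)K$$

*and the following hold.*

*(i) For a "yes" instance, some subnetwork $H$ has $L(H,\sigma r)<K/c$.*

*(ii) For a "no" instance, every acyclic flow of value $r$ has a support path of latency at least $K$. In particular, $L(H,r)\ge K$ for every subnetwork $H$.*

*The network has no parallel edges, its latency functions come from a fixed finite subset of $\mathcal L$, and $r$ and $K$ are polynomially bounded.*

*Proof:* Let the given graph have $\nu$ vertices. Make it a switch $X$ by giving every edge the latency function $\omega/\nu$. Each path in $X$ has latency at most $\eta$ at load $\sigma$, so $X$ is open for a "yes" instance. For a "no" instance, $X$ has no crossing at all, so it is closed.

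The number $N$ and the functions $\psi_i$ and $\omega$ do not depend on the instance. Hence $T=T_0\nu$ is admissible for $B(X)$, for a suitable constant $T_0$. Put

$$G=B(X)^T,\qquad r=T,\qquad K=TN.$$

The construction takes polynomial time. By Lemma 2.7, the bounds on $L(G,r)$ follow from Lemma 3.3, statement (i) from Lemma 3.4, and statement (ii) from Corollary 4.3. ■

**Corollary 4.5** *Assume $P\ne NP$ and the convention of Remark 2.5. For every $\mathcal L$, every $\sigma\ge1$, and every $1\le c<\rho_\sigma(\mathcal L)$, there is no $(c,\sigma)$-approximation algorithm for directed networks over $\mathcal L$.*

*Proof:* Apply Theorem 4.4 with a constant $c'$ strictly between $c$ and $\rho_\sigma(\mathcal L)$. The algorithm's output has latency at most $(c/c')K$ for a "yes" instance and at least $K$ for a "no" instance. Estimating this latency decides 2DDP. ■

With $\sigma=1$, the bounds on $L(G,r)$ show that it is hard even to notice a nearly worst-case paradox.

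**Corollary 4.6** *If $1<1+\epsilon<c<\rho(\mathcal L)$, it is NP-hard to distinguish directed instances over $\mathcal L$ with Braess ratio greater than $c$ from those with Braess ratio at most $1+\epsilon$.*

# 5 Acyclic and Undirected Networks

In the proof of Theorem 4.4, directions and cycles mattered only inside the switch. We now build a switch that needs neither. It relies on edges that imitate capacities, and for these we need a hypothesis on $\mathcal L$.

## 5.1 Edges with Capacities

**Definition 5.1** The set $\mathcal L$ has *unbounded range* if, for every $R>0$, there are $\ell\in\mathcal L$ and $0<a<b$ with $\ell(b)>R\,\ell(a)$.

This holds if $\mathcal L$ contains an unbounded function, or a non-zero function with $\ell(0)=0$. It fails only if a single constant $R$ satisfies $\ell(x)\le R\,\ell(0)$ for all $\ell\in\mathcal L$ and all $x$.

**Lemma 5.2** *If $\mathcal L$ has unbounded range, then for every $\eta'>0$ there are $\varphi\in\mathcal L^*$ and a positive integer $Q$ with $\varphi(\sigma)\le\eta'$ and $\varphi(Q)\ge N$.*

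*Proof:* Choose $\ell\in\mathcal L$ and $0<a<b$ with $\ell(b)>(N/\eta')\ell(a)$. Some rational $\alpha>0$ satisfies $\alpha\ell(a)\le\eta'$ and $\alpha\ell(b)\ge N$. Take a positive rational $\beta\le a/\sigma$ and an integer $Q\ge b/\beta$, and put $\varphi(x)=\alpha\ell(\beta x)$. ■

Such an edge is nearly free at load $\sigma$, but it may become expensive only at the far larger load $Q$. To overcome this slack, we amplify the gap in the PCP theorem.

**Proposition 5.3 ([1, 2])** *There is a constant $0<\kappa<1$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas ("yes" instances) from those in which every assignment satisfies at most a $\kappa$ fraction of the clauses ("no" instances).*

## 5.2 Proof of Hardness

In the new switch, the stream from $a_1$ follows one long path that selects many truth assignments. The stream from $a_2$ must spread out through a forest of narrow edges, and it can advance only through satisfied clauses.

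**Theorem 5.4** *Suppose that $\mathcal L$ has unbounded range. With the problem of Proposition 5.3 in place of 2DDP, Theorem 4.4 holds with $G$ directed and acyclic, and it also holds with $G$ undirected.*

*Proof:* We choose constants in the following order.

1. Take $\varphi_1,Q_1$ from Lemma 5.2 with $\eta'=\eta/2$.
2. Take an integer $h\ge1$ with $\kappa^hQ_1\le\delta$.
3. Take $\varphi_2,Q_2$ from Lemma 5.2 with $\eta'=\eta/(4h)$.

**The switch.** Let the formula have $n$ variables and $m$ clauses. A *cell* has *joints* $z_0,\dots,z_n$, a vertex for each of the $2n$ literals, a vertex for each clause, and a *root*. It has two kinds of edges.

- *Spine edges* lead from $z_{i-1}$ to both literals of the $i$th variable, and from both of these literals to $z_i$.
- *Branch edges* lead from the root to every literal, and from every literal to each clause containing it.

A *block* consists of cells arranged in a complete $m$-ary tree with $h$ levels. The $j$th clause vertex of a cell is identified with the root of its $j$th child. The $m^h$ clause vertices of the bottom cells are the *leaves*. Let $A$ be the number of branch edges in a block, and put $M=A\lceil Q_2/\delta\rceil$.

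The switch $X$ has $M$ blocks. List all cells block by block, with parents before children. Identify the last joint of each cell with the first joint of the next cell in the list. The very first joint is $a_1$, and the very last is $b_2$. Identify the roots of the $M$ top cells to form $a_2$. Finally, add a vertex $b_1$ and an *exit edge* from each leaf to $b_1$.

Let $\nu$ be the number of vertices of $X$. The latency functions are:

(A) $\omega(x)/\nu$ on spine edges;

(B) $\varphi_2(Mx)$ on branch edges;

(C) $\varphi_1(Mm^hx)$ on exit edges.

Since $h$ is constant, $X$ has polynomial size. The integer $T=T_0\nu Mm^h$ is polynomially bounded, and it is admissible for $B(X)$ for a suitable constant $T_0$.

To see that the directed core is acyclic, order its vertices as follows. Start with $a_2,a_1$. For each cell in turn, list its root and then its literals and joints in spine order, omitting $b_2$ and all vertices already listed. Finish with the leaves, $b_1$, and $b_2$. Every edge of $X$ and of the bypass points forward. It follows by induction that $B(X)$ is acyclic.

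As in Theorem 4.4, we take $G=B(X)^T$, $r=T$, and $K=TN$. It remains to prove, for both the directed and the undirected version, that $X$ is open for a "yes" instance and closed for a "no" instance.

**"Yes" instances.** Fix a satisfying assignment. Let $X_1$ be the spine path from $a_1$ to $b_2$ through the false literals of every cell. Then $L(X_1,\sigma)\le\omega(\sigma)\le\eta$.

To form $X_2$, choose one true literal for each clause of each cell. Keep the edge from that literal to the clause, and the edge from the cell's root to that literal. The result is a tree rooted at $a_2$ that reaches all $Mm^h$ leaves. Adding the exit edges gives a series-parallel network $X_2$, which is vertex-disjoint from $X_1$.

Send $\sigma/(Mm^h)$ units through each leaf of $X_2$. Each branch edge carries at most $\sigma/M$. Each path has $2h$ branch edges and one exit edge, so its latency is at most

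$$2h\,\varphi_2(\sigma)+\varphi_1(\sigma)\le\eta.$$

Proposition 2.2(d) gives $L(X_2,\sigma)\le\eta$. Thus $X$ is open.

**"No" instances.** Suppose that $X$ is not closed. Then it has a crossing, consisting of $f^1$ from $a_1$ to $b_2$ and $f^2$ from $a_2$ to $b_1$, in which every used edge has latency below $N$. Every branch edge therefore has load below $Q_2/M$, and every exit edge has load below $Q_1/(Mm^h)$.

The flow paths of $f^1$ avoid $a_2$ and $b_1$. Once these two vertices are deleted, the blocks form a chain in which consecutive blocks share one joint. Hence each flow path of $f^1$ passes through each block, from its first joint to its last.

Fix a block. Its branch edges have total load less than $AQ_2/M\le\delta$, whereas $f^1$ has value greater than $\delta$. So some flow path of $f^1$ uses no branch edge of this block. That path visits every joint of the block, and exactly one literal of each variable in each of its cells. Declare the visited literals false and the others true.

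Doing this for every block gives each cell its own truth assignment. The flow paths of $f^2$ avoid all joints and all false literals. Each of them thus consists of branch edges followed by one exit edge.

Define *live* vertices from the top down. The vertex $a_2$ is live. In a cell whose root is live, the true literals and the satisfied clauses are live. No other vertex is live.

We claim that a branch edge, traversed in either direction from a live vertex, ends at a live vertex or at a false literal. There are three ways to take such a step.

- From a live root, it leads to a literal of that cell, which is live or false.
- From a live literal, it leads to the live root of its cell or to a clause that the literal satisfies.
- From a live clause, it leads back to a literal of a cell with a live root. Such a literal is live or false.

This proves the claim. The flow paths of $f^2$ start at $a_2$ and avoid false literals, so they reach $b_1$ only through live leaves.

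A cell has at most $\kappa m$ satisfied clauses, so there are at most $M(\kappa m)^h$ live leaves. The value of $f^2$ is therefore at most

$$M(\kappa m)^h\cdot\frac{Q_1}{Mm^h}=\kappa^hQ_1\le\delta.$$

This contradicts the definition of a crossing. Hence $X$ is closed. ■

**Corollary 5.5** *If $\mathcal L$ has unbounded range, then Corollaries 4.5 and 4.6 hold for acyclic networks and for undirected networks.*

# 6 Extensions

## 6.1 Explicit Thresholds

For most sets of interest, $\rho_\sigma(\mathcal L)$ follows from known calculations [9, 11, 20, 22]. We repeat the short argument for completeness. Define

$$\mu(\mathcal L)=\sup\left\{\frac{y\,(\ell(x)-\ell(y))}{x\,\ell(x)}:\ \ell\in\mathcal L,\ 0\le y\le x,\ x\ell(x)>0\right\}.$$

**Proposition 6.1** *If $\mathcal L$ contains a positive constant function and $\sigma\ge1$, then $\rho_\sigma(\mathcal L)=\sigma/(\sigma-\mu(\mathcal L))$, where $1/0=\infty$.*

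*Proof:* Let $f$ be a Nash flow of value $r$ and latency $L$, and let $f^*$ have value $\sigma r$. Then

$$\sigma rL\le\sum_ef^*_e\ell_e(f_e)=C(f^*)+\sum_ef^*_e\big(\ell_e(f_e)-\ell_e(f^*_e)\big)\le C(f^*)+\mu(\mathcal L)\,rL.$$

This gives the upper bound.

For the lower bound, take $\ell,x,y$ as in the definition of $\mu$. Place a link with latency function $\ell$ in parallel with a link of constant latency $k\ge\ell(x)$ from $\mathcal L^*$. At rate $x$, the equilibrium latency is $\ell(x)$. There is a flow of value $\sigma x$ and cost $y\ell(y)+(\sigma x-y)k$. Let $k$ tend to $\ell(x)$, and use Lemma 2.7(a) to pass from $\mathcal L^*$ to $\mathcal L$. ■

**Corollary 6.2** *Assume $P\ne NP$ and the convention of Remark 2.5. In directed, acyclic, and undirected networks alike, the least $c$ for which a $(c,\sigma)$-approximation algorithm exists is:*

*(a) $\sigma/\big(\sigma-p(p+1)^{-(p+1)/p}\big)$ for polynomials of degree at most $p\ge1$ with non-negative coefficients, and $\sigma\ge1$;*

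*(b) $\sigma/(\sigma-1)$ for unrestricted latency functions, and $\sigma>1$;*

*(c) $\gamma$ for the functions satisfying $x\ell(x)\le\gamma\int_0^x\ell$ for all $x$, where $\gamma>1$ and $\sigma=1$.*

*Proof:* All three sets contain the positive constants. They also contain an unbounded function; in (c), take $x^q$ with $0<q\le\gamma-1$. By Propositions 2.4 and 6.1 and Corollaries 4.5 and 5.5, it suffices to compute $\mu$.

In (a), we have $\ell(y)\ge(y/x)^p\ell(x)$ for $y\le x$, with equality for $\ell(x)=x^p$. Hence

$$\mu=\max_{0\le u\le1}u(1-u^p)=p(p+1)^{-(p+1)/p}.$$

Letting $p\to\infty$ gives $\mu=1$ in (b).

In (c),

$$y\big(\ell(x)-\ell(y)\big)\le\int_0^x\big(\ell(x)-\ell(u)\big)\,du\le(1-1/\gamma)\,x\ell(x).$$

Conversely, for $y<1$, consider the function that equals $1$ on $[0,y]$, equals $\gamma$ on $[1,\infty)$, and is linear in between. It belongs to the set, since $x\ell(x)\le\gamma x\le\gamma\int_0^x\ell$. Taking $x=1$ and $y\to1$ shows that $\mu=1-1/\gamma$. ■

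With $\sigma=1$, parts (a) and (c) replace the unspecified constants in Theorems 5.6 and 5.12 of [21] by exact thresholds.

## 6.2 Taxes

For a vector $\tau\ge0$ of edge taxes, let $G+\tau$ be the network with latency functions $\ell_e+\tau_e$. Cole, Dodis, and Roughgarden [8] posed the problem of minimizing $L(G+\tau,r)$, the latency plus tax that each user bears at equilibrium.

**Corollary 6.3** *For networks over $\mathcal L$, levying no tax is a $\rho(\mathcal L)$-approximation whenever $\rho(\mathcal L)$ is finite. In directed networks, it is NP-hard to approximate $\inf_\tau L(G+\tau,r)$ within any constant factor $1\le c<\rho(\mathcal L)$. If $\mathcal L$ has unbounded range, the same is true in acyclic and in undirected networks.*

*Proof:* Let $f$ be an acyclic Nash flow of value $r$ in $G+\tau$, and let $C(f)$ be its cost without taxes. Then

$$L(G,r)\le\rho(\mathcal L)\,C(f)/r\le\rho(\mathcal L)\,L(G+\tau,r),$$

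which proves the first claim.

For hardness, use the instances of Theorems 4.4 and 5.4 with $\sigma=1$. For a "yes" instance, levy a tax of $K$ on every edge outside the subnetwork $H$ of (i). A Nash flow of $H$ is then a Nash flow of $G+\tau$, so $L(G+\tau,r)<K/c$.

For a "no" instance and any $\tau$, statement (ii) gives a support path of $f$ whose latency is at least $K$ even without taxes. By Proposition 2.2(a), $L(G+\tau,r)\ge K$. ■

# 7 Future Work

The networks of Theorem 3.5 are planar, but the switches in our hardness proofs are not.

**Open Question 1** For linear or polynomial latency functions, can a polynomial-time algorithm achieve a ratio below $\rho(\mathcal L)$ in planar networks?

The hypothesis of Theorem 5.4 was used only to imitate capacities.

**Open Question 2** Is $\rho(\mathcal L)$ still the threshold in acyclic and undirected networks when $\mathcal L$ does not have unbounded range?

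Finally, our networks may grow as $c$ approaches $\rho(\mathcal L)$.

**Open Question 3** For a given $\mathcal L$, how quickly does the worst Braess ratio on $n$ vertices approach $\rho(\mathcal L)$?

# References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

[2] S. Arora and S. Safra. Probabilistic checking of proofs: A new characterization of NP. *Journal of the ACM*, 45(1):70–122, 1998.

[3] Y. Azar and A. Epstein. The hardness of network design for unsplittable flow with selfish users. In *Proceedings of the Workshop on Approximation and Online Algorithms*, 2005.

[4] M. Beckmann, C. B. McGuire, and C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.

[5] F. Benita, V. Bilò, B. Monnot, G. Piliouras, and C. Vinci. Data-driven models of selfish routing: Why price of anarchy does depend on network topology. arXiv:2009.12871, 2020.

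[6] D. Braess. Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung*, 12:258–268, 1968.

[7] Y. Cheng and T. Jiang. How much can approximate equilibria change the social cost of selfish routing? arXiv:2611.01234, 2026.

[8] R. Cole, Y. Dodis, and T. Roughgarden. How much can taxes help selfish routing? *Journal of Computer and System Sciences*, 72(3):444–467, 2006.

[9] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses. Selfish routing in capacitated networks. *Mathematics of Operations Research*, 29(4):961–976, 2004.

[10] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses. Fast, fair, and efficient flows in networks. *Operations Research*, 55(2):215–225, 2007.

[11] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses. A geometric approach to the price of anarchy in nonatomic congestion games. *Games and Economic Behavior*, 64(2):457–469, 2008.

[12] S. Even, A. Itai, and A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing*, 5(4):691–703, 1976.

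[13] S. Fortune, J. E. Hopcroft, and J. C. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10(2):111–121, 1980.

[14] D. Fotakis, A. C. Kaporis, T. Lianeas, and P. G. Spirakis. On the hardness of network design for bottleneck routing games. arXiv:1207.5212, 2012.

[15] D. Fotakis, A. C. Kaporis, and P. G. Spirakis. Efficient methods for selfish network design. *Theoretical Computer Science*, 448:9–20, 2012.

[16] M. A. Hall. Properties of the equilibrium state in transportation networks. *Transportation Science*, 12(3):208–216, 1978.

[17] P. van 't Hof, D. Paulusma, and G. J. Woeginger. Partitioning graphs into connected parts. *Theoretical Computer Science*, 410:4834–4843, 2009.

[18] H. Lin, T. Roughgarden, É. Tardos, and A. Walkover. Stronger bounds on Braess's paradox and the maximum latency of selfish routing. *SIAM Journal on Discrete Mathematics*, 25(4):1667–1686, 2011.

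[19] I. Milchtaich. Network topology and the efficiency of equilibrium. *Games and Economic Behavior*, 57(2):321–346, 2006.

[20] T. Roughgarden. The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences*, 67(2):341–364, 2003.

[21] T. Roughgarden. On the severity of Braess's Paradox: Designing networks for selfish users is hard. *Journal of Computer and System Sciences*, 72(5):922–953, 2006. Statement numbers refer to the manuscript of January 20, 2004.

[22] T. Roughgarden and É. Tardos. How bad is selfish routing? *Journal of the ACM*, 49(2):236–259, 2002.

[23] J. G. Wardrop. Some theoretical aspects of road traffic research. *Proceedings of the Institution of Civil Engineers, Part II*, 1:325–378, 1952.
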